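\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{maintheorem}[theorem]{Main Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Lk}{\mathcal{L}}
\newcommand{\Gb}{\overline{G}}
\newcommand{\DS}{\Delta_{\mathrm S}}
\newcommand{\DT}{\Delta_{\mathrm T}}
\newcommand{\etal}{\emph{et al.}}

\begin{document}
\title{Zero-Error Capacity and the Leakage of Secrets under Blowfish Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blowfish-private mechanisms can have large min-entropy leakage, partly
because leakage counts information that a policy never declared secret. We
ask how much can leak when every two permissible databases differ in a
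secret. For a fixed secret graph $G$ with connected complement, we show that
the worst-case leakage per record over such constraints is exactly the
Shannon zero-error capacity of the complement of $G$. This holds at every
privacy level, including $\epsilon=0$, and is the rate of publishing the
database outright. For $\epsilon>0$ it is attained even with a connected
database adjacency graph. When the complement is disconnected, the rate is
strictly below capacity. The rate vanishes with $\epsilon$ if and only if $G$
is complete multipartite, in which case we find the exact worst-case leakage
for every database size.
\end{abstract}

\section{Introduction}
\IEEEPARstart{B}{lowfish} privacy~\cite{He} extends differential
privacy~\cite{DMNS} with a policy in two parts. A secret graph $G$ lists the
pairs of values that an adversary should be unable to tell apart. A set $\I$
of permissible databases records public constraints, so that correlations
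known to the adversary can be defended against. Together they determine which
databases are neighbours.

Edwards, Rubinstein, Zhang and Zhou~\cite{ERZZ} bound the min-entropy leakage
of a Blowfish-private mechanism by
\begin{equation}\label{eq:erzz}
\log\sum_{t=1}^{q}\exp(\epsilon d_t)\enspace,
\end{equation}
where $d_1,\dots,d_q$ are the diameters of the components of the database
adjacency graph. They show that every graph is an adjacency graph, by taking
one record and a secret graph of the same size. They also point to a harmless
reason for~\eqref{eq:erzz} to be large: leakage charges for non-secrets as
well as for secrets.

We ask what remains when that reason is removed. Call $\I$ \emph{separated}
if any two of its databases hold a secret pair of values in some record.
Every distinction between permissible databases then involves a secret.
\emph{For a fixed secret graph, how much can a private mechanism leak under
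separated constraints as the number of records grows?}

Write $C(G)$ for the zero-error capacity of the complement $\Gb$. This is the
worst-case leakage per record with no privacy requirement at all. For a
secret graph with at least one edge, we prove that the worst-case rate
$\Lambda$ under Blowfish privacy is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{ll}
\hline
$G$ complete $k$-partite & $\Lambda=\log\frac{ke^\epsilon}{k-1+e^\epsilon}$\\
$\Gb$ connected & $\Lambda=C(G)$\\
all other $G$ & $\log2\le\Lambda<C(G)$\\
\hline
\end{tabular}
\end{center}
The second row contains standard choices: distance thresholds on a large
domain, partitions into two or more cells, and cycles of length at least
five. For these graphs $\epsilon$ has no effect on the worst-case rate.

The cause lies in the definition of neighbours. A pair $x,y$ is exempted from
the privacy inequality whenever a third database is secretly closer to $x$,
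even if that database brings us no closer to $y$. We surround each word of a
zero-error code with a small cluster that exempts all pairs leaving it. A
shift register of logarithmic length then makes the whole set separated.

Section~\ref{sec:bg} gives definitions, Section~\ref{sec:main} states and
discusses the results, and Section~\ref{sec:proofs} proves them.

\subsection{Related Work}
Alvim \etal~\cite{Alvim} and Barthe and K\"opf~\cite{BK} bounded the
min-entropy leakage of differential privacy. For $n$ unconstrained records
with $k$ values, the maximum is
$n\log\frac{ke^\epsilon}{k-1+e^\epsilon}$~\cite{Alvim}. Our first row shows
that no constraint can increase it. ElSalamouny \etal~\cite{ECP} and
Fernandes \etal~\cite{FMPD} study leakage bounds for general metrics. Like
\eqref{eq:erzz}, these take the geometry of the database space as given. Our
question is which geometries the constraints can produce from a given secret
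graph.

Kifer and Machanavajjhala~\cite{NFL} showed that public constraints undermine
differential privacy, and proposed taking minimally different permissible
databases as neighbours. He \etal~\cite{He} extended this to secret graphs.
Gong and Meng~\cite{GM} observe that constraints may leave no pair at Hamming
distance one, making the ordinary definition vacuous. Minimal differences are
meant to avoid this, and in our constructions every database does have
neighbours. Protivash \etal~\cite{Prot} give reconstruction attacks on
relaxations of differential privacy whose neighbours depend on the actual
data. Blowfish neighbours have no such dependence. We know of no earlier
classification of secret graphs by leakage under constraints, nor of a link
between Blowfish privacy and zero-error capacity~\cite{Shannon,Lovasz}.

Several tools are borrowed. We use greedy codes of Gilbert--Varshamov type,
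and a self-avoiding sequence in the spirit of snake-in-the-box
codes~\cite{Kautz}. Our closed sets resemble the feasible replacement
condition of Cho and Awan~\cite{CA}. The quadratic form in
Lemma~\ref{lem:multi} is the one behind maximum diversity~\cite{LM}, and
Lemma~\ref{lem:growth} follows the usual induction for the Sauer--Shelah
lemma~\cite{Sauer}.

\section{Background}\label{sec:bg}
Throughout, $G=(\T,E)$ is a fixed simple graph on $m$ values, and logarithms
are natural unless a base is shown.

\subsection{Blowfish Privacy}
We follow the formulation in~\cite{ERZZ}. A \emph{policy} is a pair
$P=(G,\I)$ with $\varnothing\ne\I\subseteq\T^n$. The \emph{total} and
\emph{secret differences} of $x,y\in\T^n$ are
\begin{align*}
\DT(x,y)&=\{(i,x_i,y_i)\mid x_i\ne y_i\}\enspace,\\
\DS(x,y)&=\{(i,x_i,y_i)\mid x_iy_i\in E\}\enspace.
\end{align*}
Put $\sigma(x,y)=|\DS(x,y)|$. This function is symmetric, and altering one
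record of $x$ or $y$ changes it by at most one. It need not satisfy the
triangle inequality.

\begin{definition}[Neighbours]\label{def:nb}
Let $x,y,z\in\I$ with $\sigma(x,y)\ge1$ and $\sigma(x,z)\ge1$. We say that
$z$ \emph{blocks} $(x,y)$ if
\begin{enumerate}[label=(\roman*)]
\item $\DS(x,z)\subsetneq\DS(x,y)$; or
\item $\DS(x,z)=\DS(x,y)$ and $\DT(x,z)\subsetneq\DT(x,y)$.
\end{enumerate}
There is an \emph{arc} $x\to y$ if $\sigma(x,y)\ge1$ and nothing in $\I$
blocks $(x,y)$. The \emph{adjacency graph} joins $x$ and $y$ when $x\to y$ or
$y\to x$.
\end{definition}

\begin{definition}[Blowfish privacy]
A mechanism is a stochastic matrix $K$ with rows indexed by $\I$ and columns
by finitely many outputs. For $0\le\epsilon<\infty$, it is
\emph{$(\epsilon,P)$-Blowfish private} if $K_{x,o}\le e^\epsilon K_{y,o}$ for
all arcs $x\to y$ and outputs $o$.
\end{definition}

\begin{remark}
The relation $\to$ need not be symmetric, and one may also demand
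$K_{y,o}\le e^\epsilon K_{x,o}$ on each arc. Our results hold under both
conventions: the upper bounds use only the stated inequality, and the
mechanisms we construct satisfy both.
\end{remark}

\begin{definition}[Separated constraints]
A set $\I\subseteq\T^n$ is \emph{separated} if $\sigma(x,y)\ge1$ for all
distinct $x,y\in\I$.
\end{definition}

When $G$ is complete, every set is separated. For other graphs some
restriction is needed to make the question meaningful: if $u,v$ are distinct
and non-adjacent, then $\{u,v\}^n$ has no arcs and permits $n$ bits of
leakage, none of it secret.

\begin{lemma}\label{lem:basic}
Let $P=(G,\I)$ and $x,y\in\I$.
\begin{enumerate}[label=(\alph*)]
\item If $\sigma(x,y)\ge1$, there is an arc $x\to z$ with
$\DS(x,z)\subseteq\DS(x,y)$.
\item If $\I'$ is a component of the adjacency graph, the arcs of $(G,\I')$
are the arcs of $P$ within $\I'$.
\item If $\I$ is separated and $\sigma(x,y)=1$, then $x\to y$.
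\item Every arc of a product $\I_1\times\I_2$ fixes one factor and is an arc
in the other.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For fixed $x$, blocking is a strict partial order on the finite set
$\{y\in\I\mid\sigma(x,y)\ge1\}$. Its minimal elements are the out-neighbours
of $x$. Every other element is blocked by a minimal one, which gives (a)
and~(b).

For (c), let $i$ be the record with $x_iy_i\in E$. A blocker $z$ must be of
type (ii). So $z\ne y$, $z_i=y_i$, and $z_j\in\{x_j,y_j\}$ for all $j$. Then
$\sigma(z,y)=0$, contradicting separation.

For (d), let $(x,x')\to(y,y')$ with, say, $\sigma(x,y)\ge1$. If $x'\ne y'$
then $(y,x')$ is a blocker. So $x'=y'$, and any blocker $z$ of $(x,y)$ would
give the blocker $(z,x')$.
\end{IEEEproof}

\begin{example}\label{ex:six}
Let $\T=\{0,1,*\}$, with $01$ the only edge. Let $\I$ consist of the six
databases
\begin{gather*}
01{*}\,111,\qquad 1{*}0\,111,\qquad {*}01\,111,\\
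111\,01{*},\qquad 111\,1{*}0,\qquad 111\,{*}01.
\end{gather*}
We have $\sigma=1$ within a line and $\sigma=2$ across lines, so $\I$ is
separated. Passing from $x$ to the other line turns the $0$ of $x$ into a
$1$. A database in the line of $x$ makes that secret change and no other, and
so blocks the pair. The adjacency graph is therefore two disjoint triangles,
and announcing the line is $(0,P)$-Blowfish private.
\end{example}

\subsection{Quantitative Information Flow}
Min-entropy leakage~\cite{Smith} is the logarithm of the factor by which an
output improves the chance of guessing the input. Its maximum over priors is
attained at the uniform prior~\cite{Braun}, and equals
\[
\Lk(K)=\log\sum_o\max_{x\in\I}K_{x,o}\le\log|\I|\enspace.
\]
Let $d(x,y)$ be the length of a shortest directed path from $x$ to $y$. We
use the following standard packing inequality (cf.~\cite{Alvim,ECP,ERZZ}).

\begin{lemma}\label{lem:pack}
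If $K$ is $(\epsilon,P)$-Blowfish private, there are weights $w_x\ge0$ with
$\sum_xw_x=e^{\Lk(K)}$ such that, for all $y\in\I$,
\[
\sum_{x:\,d(x,y)<\infty}e^{-\epsilon d(x,y)}w_x\le1\enspace.
\]
\end{lemma}
\begin{IEEEproof}
Assign each output to one row that maximises its column. Let $O_x$ be the set
assigned to $x$, and put $w_x=\sum_{o\in O_x}K_{x,o}$. Privacy along a
shortest path gives $e^{-\epsilon d(x,y)}w_x\le\sum_{o\in O_x}K_{y,o}$. Now
sum over $x$.
\end{IEEEproof}

\subsection{Zero-Error Capacity and the Leakage Rate}
Let $M_n(G)$ be the largest size of a separated subset of $\T^n$. Separated
sets are the independent sets of the $n$th strong power of $\Gb$. Hence
\[
C(G)=\lim_{n\to\infty}\tfrac1n\log M_n(G)
\]
is Shannon's zero-error capacity~\cite{Shannon} for the confusability graph
$\Gb$. It lies between the logarithms of the clique number and the chromatic
number of $G$.

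\begin{definition}[Worst-case leakage]
Let $L_n(G,\epsilon)$ be the supremum of $\Lk(K)$ over separated
$\I\subseteq\T^n$ and $(\epsilon,(G,\I))$-Blowfish private $K$. The
\emph{leakage rate} is
$\Lambda(G,\epsilon)=\lim_{n\to\infty}L_n(G,\epsilon)/n$.
\end{definition}

Products of separated sets are separated, and products of private mechanisms
are private by Lemma~\ref{lem:basic}(d). Their leakages add, so $L_n$ is
superadditive and the limit exists. Since $\Lk(K)\le\log|\I|$, we have
$\Lambda(G,\epsilon)\le C(G)$.

\section{Main Results}\label{sec:main}
Our first result concerns the two parameters in~\eqref{eq:erzz}, the number
of components and the diameter. Neither can exceed $M_n(G)$, and both can
have the same exponential growth as $M_n(G)$.

\begin{theorem}[Adjacency graphs over a fixed secret graph]\label{thm:build}
Suppose that $G$ has an edge and that $\Gb$ is connected, with diameter
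$\delta$. Let $\eta>0$ and let $n$ be sufficiently large.
\begin{enumerate}[label=(\alph*)]
\item Some separated $\I\subseteq\T^n$ has an adjacency graph with at least
$e^{n(C(G)-\eta)}$ components.
\item Some separated $\I\subseteq\T^n$ has a connected adjacency graph of
diameter at least $e^{n(C(G)-\eta)}$. For every $\epsilon>0$ it admits an
$(\epsilon,P)$-Blowfish private mechanism with
\[
\Lk(K)\ge n(C(G)-\eta)+\log\tanh(\epsilon/2)\enspace.
\]
\item Let $Q$ be a clique of $G$ with $|Q|\ge2$. For some
$\ell=n-O(\log n)$ there is a separated $\I\subseteq\T^n$ in which every
string of $Q^\ell$ occurs as a prefix, and on which a deterministic
$(0,P)$-Blowfish private mechanism outputs the first $\ell$ records of every
input with at most $\delta^2$ errors.
\end{enumerate}
\end{theorem}

Part (c) is a reconstruction statement. The constraint excludes no assignment
of values in $Q$ to the first $\ell$ records, and every pair of these values
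is secret. Yet all but a constant number of those records can be published at
no privacy cost.

\begin{maintheorem}[Leakage under separated constraints]\label{thm:main}
Let $G$ be a secret graph and $0\le\epsilon<\infty$.
\begin{enumerate}[label=(\alph*)]
\item If $\Gb$ is connected, then $\Lambda(G,\epsilon)=C(G)$.
\item If $\Gb$ is disconnected, then $\Lambda(G,\epsilon)<C(G)$.
\item If $G$ is complete $k$-partite, then for every $n$,
\[
L_n(G,\epsilon)=n\log\frac{ke^\epsilon}{k-1+e^\epsilon}\enspace.
\]
\item If $G$ is not complete multipartite, then
$\Lambda(G,\epsilon)\ge\log2$.
\end{enumerate}
\end{maintheorem}

We illustrate the theorem on the running examples of~\cite{ERZZ}.

\begin{example}[Distance thresholds]
Let $G_\theta$ join distinct $u,v\in[m]$ with $|u-v|\le\theta$, for an
integer $\theta\ge1$. If $m\ge2\theta+2$, its complement is connected and its
clique and chromatic numbers both equal $\theta+1$. Thus
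\[
\Lambda(G_\theta,\epsilon)=\log(\theta+1)\quad\text{for all }\epsilon\ge0.
\]
In this range, declaring more pairs secret \emph{raises} the worst-case rate,
because more constraint sets become separated. For $m=4$ and $\theta=1$ the
rate is $\log2$, whereas~\eqref{eq:erzz} allows at most $3\epsilon$ per
record without constraints.
\end{example}

\begin{example}[Cycles]
The cycles of lengths $3$ and $4$ are complete multipartite, so part (c)
applies. Longer cycles have connected complements. Their rate is $\log2$ for
even lengths. The pentagon is self-complementary, so its rate is
$\frac12\log5$ by Lov\'asz's theorem~\cite{Lovasz}.
\end{example}

\begin{example}[One unprotected value]
Add an isolated vertex, such as ``not applicable'', to any $G$. The
complement becomes connected. Also $M_n$ is unchanged, since replacing the
new value by a fixed old one preserves separation. So the new rate is $C(G)$,
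and every zero-error capacity is a leakage rate. For the complete graph, the
extra value lifts the rate from at most $\epsilon$ to $\log m$, and
Theorem~\ref{thm:build}(c) holds with at most four errors.
\end{example}

\begin{remark}[Count constraints]
The constraints in Theorem~\ref{thm:build} are built from codes, but the same
blocking occurs under published counts. With $G$ as in Example~\ref{ex:six},
suppose that three records are known to contain each value once. (This set is
not separated.) The only neighbours of $01{*}$ are $1{*}0$ and ${*}01$, and
likewise for the other arrangements. So the sign of the permutation can be
released with $\epsilon=0$. An adversary who knows which record is $*$ then
learns the other two. In particular, Blowfish privacy does not in general
imply Pufferfish privacy against product priors conditioned on $\I$, an
implication conjectured after Theorem~4.5 of~\cite{He}.
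\end{remark}

\begin{remark}[A repair]\label{rem:repair}
Suppose that blockers of type (i) must also satisfy
$\DT(x,z)\subseteq\DT(x,y)$. Unconstrained policies keep their arcs, which
change one record along an edge of $G$. On a separated set, $z$ now blocks
$(x,y)$ exactly when $\varnothing\ne\DT(x,z)\subsetneq\DT(x,y)$. This is the
rule for the complete secret graph. By Main Theorem~\ref{thm:main}(c), the
leakage is then at most $n\log\frac{me^\epsilon}{m-1+e^\epsilon}\le\epsilon n$
for every $G$.
\end{remark}

\section{Blocking and Expansion}\label{sec:proofs}
For the lower bounds we find small sets that contain a blocker for every
secret change (Lemma~\ref{lem:ball}), and make unions of them separated
(Lemma~\ref{lem:register}). For the upper bounds we use the fact that a
record cannot pass between components of $\Gb$ without a secret change. This
forces neighbourhoods in the adjacency graph to grow.

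\subsection{Technical Blocking Lemmata}
In this subsection and the next, $G$ has an edge and $\Gb$ is connected. Let
$\rho$ be the distance in $\Gb$, let $\delta\ge2$ be its diameter, and put
$r=\delta^2$. Choose two values at $\rho$-distance two and call them $0$ and
$1$. Call a common $\Gb$-neighbour $*$. Among these three values, $01$ is the
only edge of $G$.

A set $B\subseteq\T^n$ is \emph{closed} if, whenever $x\in B$ and
$x_iv\in E$, some $x'\in B$ has $\DS(x,x')=\{(i,x_i,v)\}$. Unions of closed
sets are closed.

\begin{lemma}\label{lem:ball}
For each $y\in\T^n$, the set
\[
B(y)=\Big\{x\in\T^n\ \Big|\ \sum_{j}\rho(x_j,y_j)\le r\Big\}
\]
is closed. Its members differ from $y$ in at most $r$ records, so
$|B(y)|\le(mn)^r$.
\end{lemma}
\begin{IEEEproof}
The last sentence is immediate. Let $x\in B(y)$ and $x_iv\in E$, and put
$J=\{j\ne i\mid x_j\ne y_j\}$. Form $x'$ from $x$ by setting $x'_i=v$ and
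moving each $x_j$, $j\in J$, one step along a shortest path to $y_j$ in
$\Gb$. Only the change at $i$ is secret. If $|J|\ge\delta$, then
$\sum_j\rho(x'_j,y_j)\le r-|J|+\delta\le r$. Otherwise $x'$ differs from $y$
in at most $\delta$ records, and the sum is at most $\delta^2=r$.
\end{IEEEproof}

The sets $B(y)$ are not separated. Appending a distinct binary label to each
member would separate them, but would add secret differences and spoil the
blockers. We instead store labels in three registers, which are written and
erased only by way of $*$. Call $x$ and $x'$ \emph{near} if
$\sigma(x,x')\le1$. In particular, $x$ is near itself.

\begin{lemma}[Shift register]\label{lem:register}
Let $B\subseteq\T^n$ be closed, and suppose that each member is near at most
$\kappa\ge2$ members. Put $s=\lceil2\log_2\kappa\rceil$. There is a separated
set $\I\subseteq B\times\{0,1,*\}^{3s}$ with the following properties, where
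the \emph{body} of a database is its part in $B$.
\begin{enumerate}[label=(\alph*)]
\item If $D\to D'$, then the bodies of $D$ and $D'$ are near.
\item If $x^0,\dots,x^N\in B$ and $\sigma(x^{j-1},x^j)=1$ for all
$j\in[N]$, there is a path $D^1\to\dots\to D^N$ in $\I$ with bodies
$x^1,\dots,x^N$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Choose $h:B\to\{0,1\}^s$ that, for every $x\in B$, is injective on the
members near $x$. Each member must be distinguished from fewer than
$\kappa^2$ others, so a greedy choice succeeds.

For $u,x\in B$ with $\sigma(u,x)=1$ and for $t\in\mathbb Z_3$, let $D(u,x,t)$
be the body $x$ followed by registers $R_0,R_1,R_2$, where
\[
R_{t-1}=h(u),\qquad R_t=h(x),\qquad R_{t+1}=*^s\enspace.
\]
Let $\I$ be the set of these databases.

To prove separation, suppose that $D(u,x,t)$ and $D(u',x',t')$ have no secret
difference. Then $\sigma(x,x')=0$, and a register that is binary in both has
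the same contents in both. If $t=t'$, then all three registers agree. In
particular $h(x)=h(x')$, so $x=x'$ and the databases coincide. If $t\ne t'$,
we may assume by symmetry that $t'=t+1$. Register $R_t$ gives $h(x)=h(u')$.
Both $x$ and $u'$ are near $x'$, so $x=u'$. Hence $\sigma(x,x')=1$, a
contradiction.

Next let $x'\in B$ with $\sigma(x,x')=1$. The databases $D(u,x,t)$ and
$D(x,x',t+1)$ agree in $R_t$, and each other register equals $*^s$ in one of
them. Therefore
\begin{equation}\label{eq:shift}
\DS\big(D(u,x,t),D(x,x',t+1)\big)=\DS(x,x')\enspace.
\end{equation}

For (a), let $D=D(u,x,t)$, and let $D'$ have a body $y$ with
$\sigma(x,y)\ge2$. Pick a triple in $\DS(x,y)$. By closure, some $x'\in B$
has this triple as its entire secret difference from $x$.
By~\eqref{eq:shift}, $D(x,x',t+1)$ is a blocker of type (i) for $(D,D')$.

For (b), put $D^j=D(x^{j-1},x^j,j\bmod3)$ and apply~\eqref{eq:shift} and
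Lemma~\ref{lem:basic}(c).
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:build}}
Fix a separated set $W\subseteq\T^b$ with $|W|\ge2$, and regard the members
of $W^\ell$ as strings of $\ell$ blocks. Implied constants may depend on $G$
and $W$.

Colour $W^\ell$ greedily so that distinct strings differing in at most $2r+3$
blocks get different colours. At most $(\ell|W|)^{2r+3}$ colours are needed.
Let $g(a)$ be the colour of $a$, written in binary at a fixed length, with
every bit repeated $2r+2$ times. Then $g(a)$ has length $O(\log\ell)$, and
for distinct $a,a'\in W^\ell$,
\begin{equation}\label{eq:code}
\begin{gathered}
\sigma(g(a),g(a'))\ge2r+2,\quad\text{or}\\
a,a'\text{ differ in at least }2r+4\text{ blocks}.
\end{gathered}
\end{equation}
Each differing block contributes at least one to $\sigma(a,a')$.

\paragraph{Many components}
Put $y^a=(a,g(a))$ and $B=\bigcup_aB(y^a)$. For $a\ne a'$,
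\eqref{eq:code} gives $\sigma(y^a,y^{a'})\ge2r+2$. So no member of $B(y^a)$
is near a member of $B(y^{a'})$. Thus Lemma~\ref{lem:register} applies with
$\kappa$ polynomial in $\ell$, and gives a separated set $\I$ on
$b\ell+O(\log\ell)$ records.

For $D\in\I$, let $f(D)$ be the unique $a$ such that the body of $D$ lies in
$B(y^a)$. By Lemma~\ref{lem:register}(a), $f$ is constant along arcs, so
releasing $f(D)$ is $(0,P)$-Blowfish private. It differs from the first
$b\ell$ records of $D$ in at most $r$ places. Each $y^a$ contains a $0$ or a
$1$, so closure gives $u\in B$ with $\sigma(u,y^a)=1$. By
Lemma~\ref{lem:register}(b), $y^a$ is the body of some database. Hence every
$a\in W^\ell$ occurs as a prefix and as a value of $f$, and there are at
least $|W|^\ell$ components.

\paragraph{One long component}
List $W^\ell$ in Gray code order as $a^0,\dots,a^N$, where $N=|W|^\ell-1$ and
consecutive strings differ in one block. For $j\in[N]$, choose a sequence
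$S_j$ of $\delta+1$ strings from $a^{j-1}$ to $a^j$ that alters only this
block and has $\sigma=0$ between consecutive terms. To obtain it, move each
record of the block along a shortest path in $\Gb$, waiting once it arrives.

Let $\Gamma_j$ consist of three registers indexed modulo $3$. Register $j-1$
holds $g(a^{j-1})$, register $j$ holds $g(a^j)$, and register $j+1$ is filled
with $*$. Define
\[
Y_j=\{(v,\Gamma_j,c)\mid v\in S_j,\ c\in\{0,1\}\}\enspace,
\]
and put $B_j=\bigcup_{y\in Y_j}B(y)$ and $B=\bigcup_jB_j$.

Suppose that $|i-j|\ge2$. Some register is binary in both $\Gamma_i$ and
$\Gamma_j$. It holds $g(a^{i'})$ and $g(a^{j'})$ respectively, where
$i'\in\{i-1,i\}$ and $j'\in\{j-1,j\}$, so $i'\ne j'$. The terms of $S_i$ and
$S_j$ differ from $a^{i'}$ and $a^{j'}$ respectively in at most one block.
Either case of~\eqref{eq:code} thus gives $\sigma\ge2r+2$ between $Y_i$ and
$Y_j$. So no member of $B_i$ is near a member of $B_j$.

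It follows that Lemma~\ref{lem:register} applies to $B$ with
$\kappa=3\max_j|B_j|$, which is polynomial in $\ell$. It gives a separated
set $\I$ on $b\ell+O(\log\ell)$ records. Let $\lambda(D)$ be the least $j$
such that the body of $D$ lies in $B_j$. By Lemma~\ref{lem:register}(a),
$\lambda$ changes by at most one along any arc.

List the strings $(v,\Gamma_j)$ for $j=1,\dots,N$, with $v$ running through
$S_j$ in order. Consecutive terms have $\sigma=0$. This includes the passage
from $(a^j,\Gamma_j)$ to $(a^j,\Gamma_{j+1})$, where register $j$ is
unchanged and each other register is filled with $*$ on one side. Append
$c=0$ and $c=1$ alternately, so that consecutive terms have $\sigma=1$. By
Lemma~\ref{lem:register}(b), $\I$ has a path from a database with body in
$Y_1$ to one with body in $Y_N$. Along it $\lambda$ goes from $1$ to at least
$N-1$, and so takes every value in $[N-1]$.

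Let $\I'$ be the component containing this path. By
Lemma~\ref{lem:basic}(b), the policy $(G,\I')$ has a connected adjacency
graph of diameter at least $N-2$. On $\I'$, release $\lambda(D)$ with
two-sided geometric noise~\cite{GRS}: draw $o\in\mathbb Z$ with probability
$\tanh(\epsilon/2)\,e^{-\epsilon|o-\lambda(D)|}$ and clamp it to $[1,N]$.
This is $(\epsilon,(G,\I'))$-Blowfish private. Each column $o\in[N-1]$ has
maximum at least $\tanh(\epsilon/2)$, so
\[
\Lk(K)\ge\log(|W|^\ell-2)+\log\tanh(\epsilon/2)\enspace.
\]

\paragraph{Choice of parameters}
Given a large $n$, both constructions fit in $n$ records for some
$\ell=n/b-O(\log n)$. Pad them with constant records, which changes no
difference and no arc. For (a) and (b), choose $b$ and $W$ with
$\log|W|\ge b(C(G)-\eta/2)$. Then $|W|^\ell-3\ge e^{n(C(G)-\eta)}$ for large
$n$. For (c), use the first construction with $b=1$ and $W=Q$.
\hfill$\blacksquare$

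\subsection{Upper Bounds from Components of the Complement}
Now let $G$ be arbitrary, and let $\T_1,\dots,\T_k$ be the components of
$\Gb$. Put $\pi(v)=j$ for $v\in\T_j$, and call
$\pi(x)=(\pi(x_1),\dots,\pi(x_n))$ the \emph{pattern} of $x$. If
$\pi(u)\ne\pi(v)$, then $uv\in E$. Let $G^\circ$ be the spanning subgraph of
$G$ whose edges are those with $\pi(u)=\pi(v)$. Thus $G$ is complete
multipartite exactly when $G^\circ$ has no edges.

\begin{lemma}\label{lem:multi}
Let $G$ be complete $k$-partite and $\I\subseteq\T^n$ separated. Every
$(\epsilon,P)$-Blowfish private $K$ has $e^{\Lk(K)}\le c^{-n}$, where
$c=(1+(k-1)e^{-\epsilon})/k$.
\end{lemma}
\begin{IEEEproof}
Here $\sigma$ is the Hamming distance between patterns, and $\pi$ is
injective on $\I$. For distinct $x,y\in\I$, take $z$ as in
Lemma~\ref{lem:basic}(a). It equals $y$ at the records of $\DS(x,z)$, and has
the pattern of $x$ elsewhere. So
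$\sigma(z,y)=\sigma(x,y)-\sigma(x,z)<\sigma(x,y)$. By induction,
$d(x,y)\le\sigma(x,y)$.

Put $Z_{x,y}=e^{-\epsilon\sigma(x,y)}$ for $x,y\in\I$. The weights of
Lemma~\ref{lem:pack} then satisfy $(Zw)_y\le1$ for all $y\in\I$. Let $\mu$
minimise $\mu^\top Z\mu$ over probability vectors on $\I$. Differentiating
towards the point mass at $x$ gives $(Z\mu)_x\ge\mu^\top Z\mu$ for all
$x\in\I$. Hence
\[
(\mu^\top Z\mu)\sum_xw_x\le w^\top Z\mu\le1\enspace.
\]

It remains to show that $\mu^\top Z\mu\ge c^n$. Let $U$ be the $k\times k$
all-ones matrix and $A=(1-e^{-\epsilon})\mathrm{Id}+e^{-\epsilon}U$. Both
$cU$ and $A-cU=(1-e^{-\epsilon})(\mathrm{Id}-U/k)$ are positive semidefinite.
Expanding the tensor power shows that $A^{\otimes n}-c^nU^{\otimes n}$ is
too. As $Z$ is a principal submatrix of $A^{\otimes n}$, we get
$\mu^\top Z\mu\ge c^n(\sum_x\mu_x)^2=c^n$.
\end{IEEEproof}

When $G^\circ$ has edges, short paths need not exist. We show instead that
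few databases can avoid having many arcs that change their pattern. The first
step is a gap between two capacities.

\begin{lemma}\label{lem:gap}
With $\gamma=\log(1+(k-1)/m)$, we have
$M_n(G^\circ)\le e^{-\gamma n}M_n(G)$.
\end{lemma}
\begin{IEEEproof}
Let $F\subseteq\T^n$ be separated for $G^\circ$. Choose $\xi(i,j)\in\T_j$
uniformly and independently, for $i\in[n]$ and $j\in[k]$. For $p\in[k]^n$,
let $F_p$ consist of those $x\in F$ with $x_i=\xi(i,\pi(x_i))$ at every $i$
where $\pi(x_i)\ne p_i$. If $\pi(x)$ and $p$ differ in $a$ places, then
$\Pr(x\in F_p)\ge m^{-a}$. Summing over $p$ and $x$, some choice of $\xi$ has
\[
\sum_p|F_p|\ge\Big(1+\frac{k-1}m\Big)^n|F|\enspace.
\]

For $x\in F_p$, form $x^p$ by replacing each $x_i\notin\T_{p_i}$ with any
member of $\T_{p_i}$. Distinct $x,y\in F_p$ have a record $i$ where $x_iy_i$
is an edge inside some $\T_j$. Here $j=p_i$, since otherwise
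$x_i=\xi(i,j)=y_i$. So this record is kept, and $\sigma(x^p,y^p)\ge1$.
Strings built from different $p$ have different patterns, and so also have a
secret difference. The strings $x^p$ therefore form a separated set for $G$
of size $\sum_p|F_p|$.
\end{IEEEproof}

Fix a separated $\I\subseteq\T^n$ and an integer $0\le s\le n$. A set
$J\subseteq[n]$ \emph{pins} $x\in\I$ if every arc from $x$ that changes the
pattern changes it somewhere in $J$. Supersets of a pinning set also pin.
Call $x$ \emph{pinned} if a set of size $s$ pins it. Write
$N_t(x)=\{y\in\I\mid d(x,y)\le t\}$.

\begin{lemma}\label{lem:growth}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item At most $\binom nsk^sM_n(G^\circ)$ databases are pinned.
\item If $N_t(x)$ contains no pinned database, then
$|N_t(x)|\ge\binom st$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For (a), it suffices to show that the databases pinned by a given $J$, with a
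given pattern on $J$, are separated for $G^\circ$. Suppose that two of them,
$x\ne y$, are not. Then every triple in $\DS(x,y)$ is a change of pattern
outside $J$. Take $x\to z$ as in Lemma~\ref{lem:basic}(a). This arc changes
the pattern. It does not do so in $J$, because every change of pattern
belongs to $\DS(x,z)\subseteq\DS(x,y)$. So $J$ does not pin $x$, a
contradiction.

For (b), we prove the following by induction on $a\in\{0,\dots,s\}$, for all
$x$ and $t$ at once. If $N_t(x)$ contains no pinned database and
$|J|\le s-a$, then at least $\binom at$ members of $N_t(x)$ have the pattern
of $x$ on $J$.

This is clear if $a=0$ or $t=0$. Otherwise, since $J$ does not pin $x$, some
arc $x\to z$ preserves the pattern on $J$ and changes it at a record
$i\notin J$. Apply the induction hypothesis with $J\cup\{i\}$ to $N_t(x)$ and
to $N_{t-1}(z)\subseteq N_t(x)$. The two resulting families differ in pattern
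at $i$, so they are disjoint. Together they have at least
$\binom{a-1}t+\binom{a-1}{t-1}=\binom at$ members. Taking $a=s$ and
$J=\varnothing$ proves (b).
\end{IEEEproof}

\subsection{Proof of Main Theorem~\ref{thm:main}}
For (a), recall that $\Lambda\le C(G)$. If $G$ has no edges, both sides are
zero. Otherwise take the constraint of Theorem~\ref{thm:build}(a) and release
the component of the input. This is private for every $\epsilon\ge0$ and
leaks at least $n(C(G)-\eta)$, where $\eta>0$ is arbitrary.

For (b), we have $k\ge2$, so $\gamma>0$ in Lemma~\ref{lem:gap}. Let $K$ be
private on a separated $\I\subseteq\T^n$, and let $1\le t\le s\le n$. By
Lemma~\ref{lem:pack}, every $y\in\I$ satisfies
\begin{equation}\label{eq:local}
\sum_{x:\,y\in N_t(x)}w_x\le e^{\epsilon t}\enspace.
\end{equation}
Summing~\eqref{eq:local} over pinned $y$ bounds the total weight of those $x$
for which $N_t(x)$ contains a pinned database. Summing it over all $y$ gives
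$\sum_xw_x|N_t(x)|\le e^{\epsilon t}M_n(G)$, which bounds the weight of the
remaining $x$. With Lemmata~\ref{lem:gap} and~\ref{lem:growth}, we obtain
\[
\frac{e^{\Lk(K)}}{M_n(G)}\le
e^{\epsilon t}\binom nsk^se^{-\gamma n}+e^{\epsilon t}\binom st^{-1}.
\]
Let $H$ be the binary entropy function. Choose $\alpha\in(0,\frac12)$ with
$H(\alpha)+\alpha\log k\le\gamma/2$. Then choose $\beta>0$ with
$\epsilon\beta\le\gamma/4$ and $\beta\le\alpha e^{-\epsilon-1}$. Put
$s=\lfloor\alpha n\rfloor$ and $t=\lfloor\beta n\rfloor$. Since
$\binom ns\le e^{nH(\alpha)}$, the first term is at most $e^{-\gamma n/4}$.
Since $\binom st\ge(s/t)^t$, the second is at most $e^{-\beta n+o(n)}$. These
estimates do not depend on $\I$ or $K$, so
\[
\Lambda(G,\epsilon)\le C(G)-\min\{\gamma/4,\beta\}<C(G)\enspace.
\]

For (c), the upper bound is Lemma~\ref{lem:multi}. For equality, let $Q$
contain one value from each part and take $\I=Q^n$. This set is separated,
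and its arcs change a single record. As in~\cite{Alvim}, randomised response
\[
K_{x,o}=\frac{e^{-\epsilon\sigma(x,o)}}{(1+(k-1)e^{-\epsilon})^n},
\qquad x,o\in Q^n,
\]
is private and attains the bound.

For (d), some $\T_j$ induces a subgraph $G'$ with an edge, and the complement
of $G'$ is connected. A subset of $\T_j^n$ has the same secret differences
under $G'$ as under $G$. So part (a) gives
$\Lambda(G,\epsilon)\ge\Lambda(G',\epsilon)=C(G')\ge\log2$.
\hfill$\blacksquare$

\section{Conclusions}
Large leakage under Blowfish privacy is not only a matter of non-secrets.
Even when all permissible databases differ in secrets, a small $\epsilon$
guarantees a small leakage rate only for complete multipartite secret graphs.
When the complement of the secret graph is connected, suitable constraints
allow the full zero-error capacity to leak, and a connected adjacency graph
is no safeguard. The change to the neighbour rule in Remark~\ref{rem:repair}
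restores a bound of $\epsilon$ per record under separated constraints.

Two questions remain. If $\Gb$ is disconnected and $G$ is not complete
multipartite, we have bounded $\Lambda(G,\epsilon)$ but not determined it.
We also do not know how close to $C(G)$ one can come when $\I$ must be
specified by a small number of count queries.

\end{document}
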